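# A Sharp Threshold for Learning Zero-Sum Linear Quadratic Games Against a Hidden Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when one player of a zero-sum linear quadratic game with unknown dynamics can secure the value of the game without observing the opponent's input or the cost. The opponent knows the model, adapts to the learner, and has unbounded inputs, so the dynamics are not identifiable. Near a given model, the answer is decided by an explicit quadratic form. If the form takes a positive value, every algorithm has linear regret. If it is negative definite, the optimal regret is logarithmic when the state matrix is unknown, and we find the exact constant. It has order $\sqrt T$ when the learner's input matrix is also unknown. For sufficiently expensive opponent inputs, both rates are attained on any compact set of stabilizable systems, with no initial stabilizing gain and no excitation assumption. If the opponent's input matrix is unknown as well, the regret is linear under a mild interaction condition, however expensive its inputs are.

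## I. Introduction

Zero-sum linear quadratic (LQ) games are the state-space form of $H_\infty$ control [1]. The minimizing player is a controller, and the maximizing player is a disturbance or an attacker. When the dynamics are known, the generalized algebraic Riccati equation (GARE) gives a state feedback that secures the value of the game against every opponent.

For unknown dynamics, Wang, Sun, and Malikopoulos [2] give an $O(\sqrt T)$ regret bound under persistent excitation. Their algorithm chooses and records the inputs of both players, as does Q-learning for these games [3]. A controller, however, usually can neither choose nor measure the attack. A hidden feedback by the opponent then looks exactly like a change in the state matrix, and no excitation separates the two.

Prior research treats related information patterns. In finite Markov games with hidden opponent actions, the value can be secured [4], and square-root regret was recently achieved [5], but the learner observes its losses. Chu, Gao, and Zhang [6] prove convergence in nonzero-sum LQ games with hidden actions when all players use a prescribed learning scheme. Minimax adaptive control [7], [8] certifies $\ell_2$-gain bounds for particular model families, but does not address the value of the noisy game. Deception by an informed player in LQ problems is studied in [9], [10]. To our knowledge, it was not known whether the value of an unknown LQ game can be secured against an arbitrary hidden opponent.

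In this paper, we answer this question. Let $A$ be the state matrix, and let $B_1$ and $B_2$ be the input matrices of the learner and the opponent. We attach to each game a quadratic form $q$, which measures what the opponent gains by concealing a small change in $A$. Theorems 1 and 2 give the minimax regret on a small neighborhood of the game.

| Unknown matrices | $q$ negative definite | $q$ takes a positive value |
|---|---|---|
| $A$ | $\kappa\log T$, with $\kappa$ explicit | linear |
| $A,B_1$ | $\sqrt T$ (if $A\ne0$) | linear |
| $A,B_2$, or all three | linear (under an interaction condition) | linear |

The constant $\kappa$ is exact in the limit of small neighborhoods. Theorem 3 attains the two sublinear rates on arbitrary compact classes when the opponent's input is sufficiently expensive.

Several ingredients come from earlier work. Profitable concealment is the theme of Aumann and Maschler [11], and the opponent in our logarithmic lower bound resembles Kyle's insider [12]. The single-agent rates $\log T$ and $\sqrt T$ are known [13], [14], and Lemma 9 uses the perturbation of [14]. We also use the Poisson equation method of stochastic approximation [15], the van Trees inequality [16], and switching among finitely many gains [17].

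Section II formulates the problem, and Section III constructs $q$ and the algorithm. Section IV proves the regret bounds. Section V works out two examples, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $[X;Y]$ for vertical stacking. We set $\|x\|_M^2=x^\top Mx$, even for indefinite $M$. For a quadratic form $\mu$, the associated symmetric bilinear form is $\mu(\cdot,\cdot)$.

Constants $c,C>0$ and $\lambda\in(0,1)$ may change from line to line. Within proofs, these constants and those in $O(\cdot)$ do not depend on time, on the strategies, or on the small parameters $r$ and $s$.

### B. System and Equilibrium

Consider

$$x_{t+1}=Ax_t+B_1u_t+B_2v_t+w_t,\qquad x_0=0, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{m_1}$, $v_t\in\mathbb R^{m_2}$, and independent $w_t\sim\mathcal N(0,\Sigma_w)$. Player 1 minimizes and player 2 maximizes the sum of the costs

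$$c_t=\|x_t\|_Q^2+\|u_t\|_{R_u}^2-\|v_t\|_{R_v}^2 .$$

The matrices $Q,R_u,R_v,\Sigma_w$ are known and positive definite. Put $\theta=(A,B_1,B_2)$, $B=[B_1\ B_2]$, and $R=\operatorname{diag}(R_u,-R_v)$. The GARE is

$$P=Q+A^\top PA-A^\top PBH^{-1}B^\top PA,\qquad H=R+B^\top PB. \tag{2}$$

Write $G=[K;L]=H^{-1}B^\top PA$ and $A_{\rm cl}=A-BG$. Following [2], we call $\theta$ *regular* if (2) has a solution $P\succeq0$ for which $H_{22}\prec0$ and $A_{\rm cl}$ is Schur stable. This solution is unique and satisfies $P\succeq Q$ (Appendix A). We have $H_{11}\succ0$ and

$$RG=B^\top PA_{\rm cl},\qquad P=Q+A^\top PA_{\rm cl}=Q+G^\top RG+A_{\rm cl}^\top PA_{\rm cl}. \tag{3}$$

In particular, $A=(I+BR^{-1}B^\top P)A_{\rm cl}$.

The value of the game is $J(\theta)=\operatorname{tr}(P\Sigma_w)$. The equilibrium state covariance $\Sigma$ solves $\Sigma=A_{\rm cl}\Sigma A_{\rm cl}^\top+\Sigma_w$. By the implicit function theorem, applied as in [2, Theorem 1], the regular models form an open set on which these quantities are analytic.

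### C. Information and Regret

Player 1 knows a set $\Theta$ of regular models that contains $\theta$. It chooses $u_t$ from $x_0,\dots,x_t$ and a private Gaussian seed. It never observes $v_t$ or $c_t$.

Player 2 knows $\theta$ and the strategy of player 1. It chooses $v_t$ from $x_0,\dots,x_t$, $u_0,\dots,u_{t-1}$, and its own Gaussian seed.

Each input must have polynomial growth in its arguments, with arbitrary constants. This serves only to make all moments finite. Let $\mathcal F_t$ be generated by $\theta$, the seeds, and $w_0,\dots,w_{t-1}$.

We use the regret of [2] and its minimax value,

$$\mathrm{Reg}(T)=\mathbb E\sum_{t<T}c_t-TJ(\theta),\qquad \mathcal R_T(\Theta)=\inf_{\text{player 1}}\ \sup_{\theta\in\Theta}\ \sup_{\text{player 2}}\mathrm{Reg}(T).$$

Fix a regular nominal model $\theta_0$. From now on, plain symbols such as $A,K,H$ refer to $\theta_0$, and $A^\theta,K^\theta,H^\theta$ refer to the true model. Let $\Theta_A(r)$, $\Theta_{A,B_1}(r)$, and $\Theta_{A,B_2}(r)$ be the sets of regular models within distance $r$ of $\theta_0$ in which only the indicated matrices vary.

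## III. Algorithm Design

In this section, we first compute the gain from concealment. We then choose the parameter to be estimated and the gain of the estimator.

### A. Local Perturbation and the Concealment Form

For $Z\in\mathbb R^{m_2\times n}$, define $P_Z$ and $\Gamma_Z$ by

$$P_Z-A_{\rm cl}^\top P_ZA_{\rm cl}=-Z^\top R_vL-L^\top R_vZ,\qquad \Gamma_Z=B^\top P_ZA_{\rm cl}+[0;R_vZ].$$

**Lemma 1.** *Consider a smooth curve of models through $\theta_0$, and put $\Delta=\dot A-\dot BG$. Then*

$$\dot P-A_{\rm cl}^\top\dot PA_{\rm cl}=\Delta^\top PA_{\rm cl}+A_{\rm cl}^\top P\Delta,\qquad H\dot G=\dot B^\top PA_{\rm cl}+B^\top(\dot PA_{\rm cl}+P\Delta). \tag{4}$$

*If $\Delta=B_2Z$, then*

$$H(\dot G-[0;Z])=\Gamma_Z+\dot B^\top PA_{\rm cl}. \tag{5}$$

*Proof.* We have $\dot A_{\rm cl}=\Delta-B\dot G$. Differentiate the last expression for $P$ in (3). The terms with $\dot G$ cancel by the first identity in (3), which gives the equation for $\dot P$. Differentiating that first identity gives the equation for $\dot G$. For (5), use $B_2^\top PA_{\rm cl}=-R_vL$ and $H[0;Z]=B^\top PB_2Z-[0;R_vZ]$. □

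Let $G'[\Delta]=[K'[\Delta];L'[\Delta]]$ be the derivative of $G$ in the direction $\dot A=\Delta$, $\dot B=0$. Let $h(\Lambda)=\operatorname{tr}(\Lambda^\top H\Lambda\Sigma)$. The *concealment form* is

$$q(Z):=h\big(G'[B_2Z]-[0;Z]\big)=\operatorname{tr}\big(\Gamma_Z^\top H^{-1}\Gamma_Z\Sigma\big). \tag{6}$$

To interpret it, suppose that the state matrix is $A+sB_2Z$ and that player 2 applies $v=-(L+sZ)x$. Player 1 then sees the same dynamics for every $s$. Both players miss their equilibrium gains, and $s^2q(Z)$ is the leading term of the net gain of player 2 per step.

When $q$ is negative definite, define

$$\kappa:=\mathbb E\,\max_Z\ h\big(G'[\Omega+B_2Z]-[0;Z]\big),\qquad \Omega=\Sigma_w^{1/2}\,\bar\Omega\,\Sigma^{-1/2}, \tag{7}$$

where $\bar\Omega\in\mathbb R^{n\times n}$ has independent standard normal entries. Once $P$ is known, $q$ and $\kappa$ are computed by solving linear equations. For the rest of this section, we assume that $q$ is negative definite.

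### B. The Apparent Drift

Instead of $A^\theta$, we estimate the *apparent drift* $F^\theta=A^\theta-B_2L^\theta$. This is the state matrix that player 1 sees when player 2 uses its equilibrium gain.

**Lemma 2.** *With $B_2$ fixed, $(F^\theta,B_1^\theta)$ are smooth coordinates near $\theta_0$. Write $K^\theta=\mathsf K(F^\theta,B_1^\theta)$, let $\mathcal K$ be the derivative of $\mathsf K$ in its first argument at $\theta_0$, and put*

$$p(X,D)=h([\mathcal KX;D]).$$

*Then $D\mapsto p(-B_2D,D)$ is negative definite, and $\kappa=\mathbb E\max_Dp(\Omega-B_2D,D)$.*

*Proof.* If $L'[B_2Z]=Z$, then $q(Z)\ge0$ because $H_{11}\succ0$, so $Z=0$. Hence $Z\mapsto L'[B_2Z]-Z$ is invertible.

The derivative of $F^\theta$ in $A$ is $\Delta\mapsto\Delta-B_2L'[\Delta]$. An element of its kernel has the form $B_2Z$ with $Z=L'[B_2Z]$, so it is zero. The inverse function theorem gives the coordinates.

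Fix $Y\in\mathbb R^{n\times n}$. The map $Z\mapsto D=L'[Y+B_2Z]-Z$ is an affine bijection. For $\Delta=Y+B_2Z$ we have $\Delta-B_2L'[\Delta]=Y-B_2D$. By the chain rule,

$$G'[Y+B_2Z]-[0;Z]=[\mathcal K(Y-B_2D);D].$$

Taking $Y=0$ and $Y=\Omega$ proves the remaining claims. □

For small $\delta\ge0$, define

$$p_\delta(X,D)=p(X,D)+\delta(1+\operatorname{tr}\Sigma)\|X\|^2+\delta\operatorname{tr}(D\Sigma D^\top),\qquad \mu_\delta(Y)=\max_Dp_\delta(Y-B_2D,D).$$

By Lemma 2, the maximizer is unique and linear in $Y$. Denote it by $\mathcal D_\delta Y$, and set

$$\mathcal X_\delta Y=Y-B_2\mathcal D_\delta Y,\qquad \kappa_\delta=\mathbb E\mu_\delta(\Omega).$$

Then $\kappa_\delta\to\kappa$ as $\delta\to0$. Taking $D=0$ shows that $\mu_\delta$ is positive semidefinite, and positive definite if $\delta>0$.

**Lemma 3.** *For small $\delta\ge0$, the map $\mathcal X_\delta$ is invertible. For all $Y$ and $D$, with $X=\mathcal X_\delta Y$,*

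$$p_\delta(X,D)-2\mu_\delta(Y,X+B_2D)\le-\mu_\delta(Y). \tag{8}$$

*Proof.* Take $\delta$ so small that $H_{22}+\delta I\prec0$. Then $p_\delta$ is strictly concave in $D$. If $\mathcal X_\delta Y=0$, then $0\le\mu_\delta(Y)=p_\delta(0,\mathcal D_\delta Y)$. Hence $\mathcal D_\delta Y=0$ and $Y=0$.

By definition, $p_\delta(X,D)\le\mu_\delta(X+B_2D)$ for all $D$. Equality holds at $D=\mathcal D_\delta Y$, where $X+B_2D=Y$, so the derivatives in $D$ agree there. This point is therefore a critical point of the concave left side of (8), and the value there is $-\mu_\delta(Y)$. □

### C. Control Update

Fix a small $\delta>0$. Let $\mathcal B$ be a closed ball of radius $Cr$ around $F$ that contains $F^\theta$ for every $\theta\in\Theta_{A,B_1}(r)$. Let $\Pi$ be the projection onto $\mathcal B$ in the norm $X\mapsto\mu_\delta(\mathcal X_\delta^{-1}X)^{1/2}$.

> **Algorithm 1.** The input is an estimate $\widehat B_1$ with $\|\widehat B_1-B_1\|\le r$. Set $\widehat F_0=F$. For $t=0,1,\dots$:
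>
> 1. Apply $u_t=-\mathsf K(\widehat F_t,\widehat B_1)x_t$ and observe $x_{t+1}$.
> 2. Form $U_t=(x_{t+1}-\widehat F_tx_t-\widehat B_1u_t)\,x_t^\top\Sigma^{-1}$.
> 3. Set $\widehat F_{t+1}=\Pi\big(\widehat F_t+\mathcal X_\delta U_t/(t+1)\big)$.

With the identity in place of $\mathcal X_\delta$, Step 3 would be a stochastic approximation of least squares. The gain $\mathcal X_\delta$ compensates for the opponent's most profitable distortion of the data.

## IV. Regret Analysis

In this section, we reduce the regret to a quadratic sum, bound that sum from both sides, and then state the main results.

### A. Regret Decomposition

Define the deviations from equilibrium by

$$e_t=[e_t^u;e_t^v]=[u_t;v_t]+G^\theta x_t .$$

Split $x_t=\xi_t+\chi_t$, where $\xi_0=0$ and $\xi_{t+1}=A_{\rm cl}^\theta\xi_t+w_t$. The process $\xi_t$ does not depend on the strategies and has bounded moments. Put

$$\mathcal L_N=\mathbb E\sum_{t<N}\|e_t\|_{H^\theta}^2,\qquad \mathcal E_N=\mathbb E\sum_{t<N}\|e_t\|^2 .$$

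**Lemma 4.** *The following hold uniformly on compact sets of regular models.*

*(i) From any initial state, $\sum_{t\le N}\|\chi_t\|^2\le C\big(\|x_0\|^2+\sum_{t<N}\|e_t\|^2\big)$.*

*(ii) $\mathrm{Reg}(T)=\mathcal L_T-\mathbb E\|x_T\|^2_{P^\theta}\le\mathcal L_T$.*

*(iii) Let $N=\lfloor T/2\rfloor$. Any strategy of player 2 for the first $N$ steps has a continuation for which*

$$\mathrm{Reg}(T)\ge\mathcal L_N-C\lambda^T\mathcal E_N-C.$$

The proof is in Appendix A. The next lemma replaces $\xi_t\xi_t^\top$ by its nominal mean.

**Lemma 5.** *Let $\theta$ be fixed, or random and independent of the noise, with $\|\theta-\theta_0\|\le Cr$. Let $Y_t$ be $\mathcal F_t$-measurable with $\|Y_t\|\le Cr$, and put $S_t=Y_t-Y_{t+1}$. Let $\Psi$ be a fixed quadratic form with values in the symmetric matrices. Then*

$$\Big|\mathbb E\sum_{t<N}\big(\|\xi_t\|^2_{\Psi(Y_t)}-\operatorname{tr}(\Psi(Y_t)\Sigma)\big)\Big|\le Cr\Big(1+\log N+\mathbb E\sum_{t<N}\big(\|Y_t\|^2+(t+1)\|S_t\|^2\big)\Big).$$

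*Proof.* Let $\Xi_t$ solve $\Xi_t-(A_{\rm cl}^\theta)^\top\Xi_tA_{\rm cl}^\theta=\Psi(Y_t)$. Then

$$\|\xi_t\|^2_{\Psi(Y_t)}-\operatorname{tr}(\Psi(Y_t)\Sigma^\theta)=\|\xi_t\|^2_{\Xi_t}-\mathbb E\big[\|\xi_{t+1}\|^2_{\Xi_t}\mid\mathcal F_t\big].$$

Replacing $\Sigma^\theta$ by $\Sigma$ costs $O(r\|Y_t\|^2)$. Summation by parts leaves a boundary term with expectation $O(r^2)$ and the terms $\|\xi_{t+1}\|^2_{\Xi_{t+1}-\Xi_t}$. Each of these is bounded in absolute value by

$$Cr\|S_t\|\|\xi_{t+1}\|^2\le Cr\Big((t+1)\|S_t\|^2+\frac{\|\xi_{t+1}\|^4}{t+1}\Big).$$

Summing these bounds proves the claim. □

### B. Upper Bound

**Lemma 6.** *Let $q$ be negative definite, and fix a small $\delta>0$. There are $c,C>0$ such that the following holds for all small $r$. For every $\theta\in\Theta_{A,B_1}(r)$, every initial state, and every opponent, Algorithm 1 satisfies*

$$\mathcal L_T+c\,\mathcal E_T\le\Big(\frac{\kappa_\delta}{1-\delta}+C\sqrt r\Big)(1+\log T)+C\sqrt r\,\|x_0\|^2+\frac{Cb^2T}{\sqrt r},$$

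*where $b=\|\widehat B_1-B_1^\theta\|$.*

*Proof.* We drop the subscript $\delta$ from $\mu$ and $\mathcal X$. Put

$$X_t=F^\theta-\widehat F_t,\qquad Y_t=\mathcal X^{-1}X_t,\qquad S_t=Y_t-Y_{t+1}.$$

These matrices and $b$ are $O(r)$. With $g_t=\|\xi_t\|+\|w_t\|$, define

$$\sigma_t=\|Y_t\|^2(1+\|\xi_t\|^2)+\|e_t^v\|^2+(t+1)\|S_t\|^2,\qquad \beta_t=\sigma_t+\|\chi_t\|^2+\frac{g_t^4}{t+1}+\frac{b^2\|\xi_t\|^2}{r}.$$

We will obtain a negative term $-c\sigma_t$ at each step, while all errors will be $O(\sqrt r\,\beta_t)$.

*Step 1: linearization.* Smoothness of $\mathsf K$ gives

$$e_t^u=\mathcal KX_t\xi_t+O\big(r\|Y_t\|\|\xi_t\|+r\|\chi_t\|+b\|\xi_t\|\big). \tag{9}$$

The remainder is $O(\sqrt{r\beta_t})$, and $H^\theta=H+O(r)$. Therefore

$$\|e_t\|^2_{H^\theta}=\|[\mathcal KX_t\xi_t;e_t^v]\|_H^2+O(\sqrt r\,\beta_t). \tag{10}$$

Let $\iota_t=X_t\xi_t+B_2e_t^v$, which is $O(\sqrt{\beta_t})$. The dynamics can be written as

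$$x_{t+1}=F^\theta x_t+B_1^\theta u_t+B_2e_t^v+w_t. \tag{11}$$

The residual in Algorithm 1 is thus $w_t+\iota_t+O(\sqrt{r\beta_t})$, and

$$U_t=(w_tx_t^\top+\iota_t\xi_t^\top)\Sigma^{-1}+O\big(\sqrt{r\beta_t}\,\|\xi_t\|+\beta_t\big). \tag{12}$$

*Step 2: the potential $t\mu(Y_t)$.* The matrix $Y_{t+1}$ is the $\mu$-projection of $Y_t-U_t/(t+1)$ onto a convex set containing zero. Hence

$$\mu(Y_{t+1})\le\mu\Big(Y_t-\frac{U_t}{t+1}\Big)-\mu\Big(S_t-\frac{U_t}{t+1}\Big).$$

Expanding gives

$$(t+1)\mu(Y_{t+1})-t\mu(Y_t)\le\mu(Y_t)-2\mu(Y_t,U_t)+2\mu(S_t,U_t)-(t+1)\mu(S_t). \tag{13}$$

Since $w_t$ is independent of $\mathcal F_t$, equation (12) yields

$$\mathbb E\mu(Y_t,U_t)=\mathbb E\mu(Y_t,\iota_t\xi_t^\top\Sigma^{-1})+O(\sqrt r\,\mathbb E\beta_t). \tag{14}$$

Put $\Omega_t=w_t\xi_t^\top\Sigma^{-1}$. By (12), $U_t=\Omega_t+O(g_t\sqrt{\beta_t}+\beta_t)$. Moreover,

$$\|S_t\|^2g_t^2\le Cr\|S_t\|g_t^2\le Cr\beta_t .$$

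It follows that $\mu(S_t,U_t)=\mu(S_t,\Omega_t)+O(\sqrt r\,\beta_t)$. Completing the square,

$$2\mu(S_t,U_t)-(t+1)\mu(S_t)\le\frac{\mu(\Omega_t)}{(1-\delta)(t+1)}-\delta(t+1)\mu(S_t)+C\sqrt r\,\beta_t. \tag{15}$$

Since $\operatorname{Cov}(\xi_t)\preceq\Sigma^\theta\preceq(1+Cr)\Sigma$, we have $\mathbb E\mu(\Omega_t)\le(1+Cr)\kappa_\delta$.

*Step 3: the opponent's best deviation.* With $X=\mathcal XY$, consider

$$\psi(Y,\xi,d)=\|[\mathcal KX\xi;d]\|_H^2+\delta\|X\|^2\|\xi\|^2+\delta\|d\|^2-2\mu\big(Y,(X\xi+B_2d)\xi^\top\Sigma^{-1}\big).$$

This function is strictly concave in $d$. Its maximizer is $d=D\xi$, with $D$ linear in $Y$. Its maximum is $\|\xi\|^2_{\Psi(Y)}$, with $\Psi$ quadratic in $Y$. Averaging over $\xi\sim\mathcal N(0,\Sigma)$ and using (8),

$$\operatorname{tr}(\Psi(Y)\Sigma)=p_\delta(X,D)-\delta\|X\|^2-2\mu(Y,X+B_2D)\le-\mu(Y)-\delta\|X\|^2. \tag{16}$$

Add (10) and (13), insert (14) and (15), and use $\psi(Y_t,\xi_t,e_t^v)\le\|\xi_t\|^2_{\Psi(Y_t)}$. Sum over $t<T$, and apply Lemma 5 and (16). The potential telescopes to $T\mu(Y_T)\ge0$, so

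$$\mathcal L_T\le\Big(\frac{\kappa_\delta}{1-\delta}+Cr\Big)(1+\log T)-c\,\mathbb E\sum_{t<T}\sigma_t+C\sqrt r\,\mathbb E\sum_{t<T}\beta_t. \tag{17}$$

*Step 4: absorbing the errors.* By (9), $\|e_t\|^2\le C(\sigma_t+r^2\|\chi_t\|^2+b^2\|\xi_t\|^2)$. For small $r$, Lemma 4(i) then gives

$$\mathcal E_T\le C\Big(\mathbb E\sum\sigma_t+r^2\|x_0\|^2+b^2T\Big),\qquad \mathbb E\sum\beta_t\le C\Big(\mathbb E\sum\sigma_t+\|x_0\|^2+1+\log T+\frac{b^2T}{r}\Big).$$

Substituting into (17) and taking $r$ small proves the lemma. □

### C. Lower Bounds

In this subsection, $N=\lfloor T/2\rfloor$. We specify player 2 for $t<N$ and then use the continuation of Lemma 4(iii). The first opponent conceals the model completely during these steps.

**Lemma 7.** *Given $Z$ and $\dot B_2$, define $\theta_s$ by*

$$B_1^{\theta_s}=B_1,\qquad B_2^{\theta_s}=B_2+s\dot B_2,\qquad A^{\theta_s}=A-B_2L+B_2^{\theta_s}(L+sZ).$$

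*Let $\Lambda=H^{-1}\big(\Gamma_Z+[0;\dot B_2^\top PA_{\rm cl}]\big)$. If $h(\Lambda)>0$, then for all small $s>0$,*

$$\liminf_{T\to\infty}\mathcal R_T(\{\theta_s,\theta_{-s}\})/T>0.$$

*Proof.* Along this curve $\Delta=B_2Z$, so $\Lambda=\dot G-[0;Z]$ by (5). In the model $\theta_{\pm s}$, let $v_t=-(L\pm sZ)x_t$. With $a_t=u_t+Kx_t$, both models give

$$x_{t+1}=A_{\rm cl}x_t+B_1a_t+w_t.$$

They therefore produce the same process $(x_t,u_t)$. The deviations in the two models are

$$e_t^\pm=[a_t;0]\pm s\Lambda x_t+O(s^2\|x_t\|).$$

The average of the two values of $\|e_t^\pm\|^2_{H^{\theta_{\pm s}}}$ is

$$\|a_t\|^2_{H_{11}}+s^2\|\Lambda x_t\|_H^2+O\big(s\|a_t\|^2+s^3\|x_t\|^2\big).$$

Split $x_t=\xi_t+\chi_t$ using the nominal model, so that $\sum\|\chi_t\|^2\le C\sum\|a_t\|^2$. Replacing $x_t$ by $\xi_t$ in the last display costs $O(s^3\|\xi_t\|^2+s\|\chi_t\|^2)$. The average of the two values of $\mathcal L_N$ is thus at least

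$$(c-Cs)\,\mathbb E\sum_{t<N}\|a_t\|^2+Ns^2\big(h(\Lambda)-Cs\big)-C.$$

In both models, $\mathcal E_N\le C(N+\mathbb E\sum_{t<N}\|a_t\|^2)$. Lemma 4(iii) completes the proof. □

When complete concealment is unprofitable, the opponent instead controls how the model is revealed.

**Lemma 8.** *If $q$ is negative definite, then for every $r_0>0$,*

$$\liminf_{T\to\infty}\mathcal R_T(\Theta_A(r_0))/\log T\ge\kappa.$$

*Proof.* If $\kappa=0$, take $e_t^v=0$. Assume $\kappa>0$, and use $\mu,\mathcal X,\mathcal D$ with $\delta=0$.

*Step 1: the prior.* The matrix $\Omega$ is standard Gaussian for the inner product $\operatorname{tr}(Y^\top\Sigma_w^{-1}Y'\Sigma)$. Diagonalize $\mu$ in this inner product. Let $Y^i$ be the orthonormal eigenvectors with positive eigenvalues $\mu^i$, so that $\kappa=\sum_i\mu^i$.

Draw $\vartheta_i$ independently with density $r^{-1}\cos^2(\pi\vartheta/2r)$ on $[-r,r]$. Put

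$$V=\sum_i\vartheta_iY^i,\qquad F^\theta=F+\mathcal XV.$$

For small $r$, this defines a prior on $\Theta_A(r_0)$. All expectations below include the prior.

*Step 2: the opponent.* Let $\mathcal G_t$ be generated by the seed of player 1 and $x_0,\dots,x_t$. Put $\widehat V_t=\mathbb E[V\mid\mathcal G_t]$ and $Y_t=V-\widehat V_t$. Player 2 uses

$$e_t^v=(\mathcal DY_t)x_t.$$

By (11) and the identity $\mathcal XV+B_2\mathcal DV=V$,

$$z_t:=x_{t+1}-(F-B_2\mathcal D\widehat V_t)x_t-B_1u_t=Vx_t+w_t.$$

Inductively, the posterior is proportional to the prior times $\exp\big(-\frac12\sum_{j<t}\|z_j-Vx_j\|^2_{\Sigma_w^{-1}}\big)$. Player 2 can therefore compute $\widehat V_t$ from its observations, and the strategy is well defined.

*Step 3: the payoff.* Let $a_t=\mathbb E[e_t^u\mid\mathcal G_t]$ and $\Lambda(Y)=[\mathcal K\mathcal XY;\mathcal DY]$. The function $V\mapsto K^\theta-\mathcal K\mathcal XV$ is $Cr$-Lipschitz on the support of the prior. Hence

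$$e_t=[a_t;0]+\Lambda(Y_t)x_t+\rho_t,\qquad \mathbb E\|\rho_t\|^2\le Cr^2\,\mathbb E\big[\|Y_t\|^2\|x_t\|^2\big].$$

Put $\Psi(Y)=\Lambda(Y)^\top H\Lambda(Y)$, so that $\operatorname{tr}(\Psi(Y)\Sigma)=\mu(Y)$. The cross term between $[a_t;0]$ and $\Lambda(Y_t)x_t$ has mean zero, since $\mathbb E[Y_t\mid\mathcal G_t]=0$. For small $r$, this gives

$$\mathbb E\|e_t\|^2_{H^\theta}\ge\mathbb E\Big[c\|a_t\|^2+\|\xi_t\|^2_{\Psi(Y_t)}-Cr\big(\|Y_t\|^2\|\xi_t\|^2+\|\chi_t\|^2\big)\Big].$$

Let $\mathcal A=\mathbb E\sum_{t<N}\|a_t\|^2$ and $\mathcal M=\mathbb E\sum_{t<N}\mu(Y_t)$. Orthogonality gives $\mathbb E\|S_t\|^2=\mathbb E\|Y_t\|^2-\mathbb E\|Y_{t+1}\|^2$. Since $\mu$ is positive definite on the span of the $Y^i$,

$$\sum_{t<N}(t+1)\mathbb E\|S_t\|^2\le\sum_{t<N}\mathbb E\|Y_t\|^2\le C\mathcal M.$$

Apply Lemma 5 to $\Psi(Y)$ and to $\|Y\|^2I$, and use Lemma 4. For small $r$ and large $T$, the prior average $\overline{\mathrm{Reg}}$ of the regret satisfies

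$$\mathcal E_N\le C(\mathcal A+\mathcal M+\log T),\qquad \overline{\mathrm{Reg}}\ge c\mathcal A+(1-Cr)\mathcal M-Cr\log T-C. \tag{18}$$

*Step 4: the information bound.* We may assume $\overline{\mathrm{Reg}}\le\kappa\log T$. Then (18) gives $\mathcal E_N\le C\log T$.

Let $\ell_i$ be the derivative in $\vartheta_i$ of the log joint density of $\vartheta$ and the data up to time $t\le N$. It is the prior score plus $\sum_{j<t}(Y^ix_j)^\top\Sigma_w^{-1}w_j$. Thus

$$\mathbb E\ell_i^2=\frac{\pi^2}{r^2}+\mathbb E\sum_{j<t}\|Y^ix_j\|^2_{\Sigma_w^{-1}}\le(1+Cr)t+\frac{C\log T}{r^2}.$$

Integration by parts gives $\mathbb E[(\widehat\vartheta_{i,t}-\vartheta_i)\ell_i]=1$ for the posterior mean $\widehat\vartheta_{i,t}$. By Cauchy–Schwarz, its mean squared error is at least $1/\mathbb E\ell_i^2$, which is the van Trees inequality. Hence

$$\mathcal M\ge\sum_{t<N}\frac{\kappa}{(1+Cr)t+Cr^{-2}\log T}=\Big(\frac{\kappa}{1+Cr}-o(1)\Big)\log T.$$

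Insert this into (18), let $T\to\infty$, and then let $r\to0$. □

**Lemma 9.** *If $q$ is negative definite and $A\neq0$, then for every $r>0$,*

$$\liminf_{T\to\infty}\mathcal R_T(\Theta_{A,B_1}(r))/\sqrt T>0.$$

*Proof.* Since $A\ne0$, we have $PA_{\rm cl}\ne0$. Choose $\dot B_1$ with $\dot B_1^\top PA_{\rm cl}\ne0$. Let $\theta_s$ have coordinates $(F+s\dot B_1K,\ B_1+s\dot B_1)$. Along this curve, $\Delta=B_2Z$ with $Z=\dot L$.

We claim that $\dot K\ne0$. Otherwise (5) gives $\Gamma_Z=-[\dot B_1^\top PA_{\rm cl};0]$. Since $(H^{-1})_{11}=(H_{11}-H_{12}H_{22}^{-1}H_{21})^{-1}\succ0$, this gives $q(Z)>0$, a contradiction.

Take $s=T^{-1/4}$, and let $e_t^v=0$ in both $\theta_0$ and $\theta_s$. In each model, $\mathrm{Reg}(T)\ge c\mathcal E_N-C$ for large $T$. Put $I_j=\sum_{t<N}\|u_t+K^{\theta_j}x_t\|^2$ for $j\in\{0,s\}$. Then

$$I_0+I_s\ge\tfrac12\sum_{t<N}\|(K^{\theta_s}-K)x_t\|^2 .$$

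For $t\ge1$, the fresh Gaussian noise makes each summand exceed $cs^2$ with conditional probability at least $1/2$. So there is $c_1>0$ such that $I_0+I_s\ge2c_1\sqrt T$ with probability $1-O(1/T)$.

The conditional means of $x_{t+1}$ in the two models differ by $s\dot B_1(u_t+Kx_t)$. The relative entropy of the data law under $\theta_0$ with respect to that under $\theta_s$ is therefore at most $Cs^2\,\mathbb E_0I_0$.

Fix a small constant $\epsilon>0$. If $\mathbb E_0I_0>\epsilon\sqrt T$, we are done. Otherwise Markov's inequality gives $\mathbb P_0(I_s\ge c_1\sqrt T)\ge3/4$. Pinsker's inequality then gives $\mathbb P_s(I_s\ge c_1\sqrt T)\ge1/2$, so $\mathbb E_sI_s\ge c_1\sqrt T/2$. □

### D. Main Results

**Theorem 1 (sharp threshold).** *Let $\theta_0$ be regular, with concealment form $q$.*

*(i) If $q(Z)>0$ for some $Z$, then for every $r>0$,*

$$\liminf_{T\to\infty}\mathcal R_T(\Theta_A(r))/T>0.$$

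*(ii) If $q$ is negative definite, then*

$$\lim_{r\to0}\liminf_{T\to\infty}\frac{\mathcal R_T(\Theta_A(r))}{\log T}=\lim_{r\to0}\limsup_{T\to\infty}\frac{\mathcal R_T(\Theta_A(r))}{\log T}=\kappa .$$

*The constant $\kappa$ is positive whenever $B_1\ne0$.*

*(iii) If $q$ is negative definite and $A\ne0$, then $\mathcal R_T(\Theta_{A,B_1}(r))$ has exact order $\sqrt T$ for every sufficiently small $r>0$.*

*Proof.* (i) Apply Lemma 7 with $\dot B_2=0$, for which $h(\Lambda)=q(Z)$.

(ii) Lemma 8 gives the lower bound. For the upper bound, use Lemmas 4(ii) and 6 with $b=0$. Let $r\to0$ and then $\delta\to0$.

For positivity, consider the map $\Delta\mapsto\dot PA_{\rm cl}+P\Delta$. On its kernel, (4) gives $\dot P+A_{\rm cl}^\top\dot PA_{\rm cl}=0$, so $\dot P=0$ and $\Delta=0$. The map is therefore onto. Since $H^{-1}B^\top=R^{-1}B^\top(I+PBR^{-1}B^\top)^{-1}$, equation (4) shows that $K'\ne0$ when $B_1\ne0$. Hence $\mathcal K\neq0$ and $\kappa\ge\mathbb E\,p(\Omega,0)>0$.

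(iii) Lemma 9 gives the lower bound. For the upper bound, apply $u_t=-Kx_t+\eta_t$ for $\tau=\lceil M\sqrt T\rceil$ steps, with independent $\eta_t\sim\mathcal N(0,I)$. Let $\widehat B_1$ be the projection of $\tau^{-1}\sum_{t<\tau}x_{t+1}\eta_t^\top$ onto the ball of radius $r$ around $B_1$. Then start Algorithm 1 from $x_\tau$.

Since $H_{22}\prec0$, we have $\|e_t\|^2_{H^\theta}\le C\|e_t^u\|^2-c\|e_t\|^2$. For $t<\tau$, we have $e_t^u=\eta_t+O(r\|x_t\|)$. For small $r$, Lemma 4(i) gives

$$\mathcal L_\tau\le C\tau-c\mathcal E_\tau,\qquad \mathbb E\|x_\tau\|^2\le C(1+\mathcal E_\tau).$$

Player 2 chooses $v_t$ without seeing $\eta_t$. The matrices $x_{t+1}\eta_t^\top-B_1^\theta$ are therefore martingale differences, with second moments at most $C(1+\mathbb E\|x_{t+1}\|^2)$. Thus $\mathbb Eb^2\le C(\tau+\mathcal E_\tau)/\tau^2$.

Applying Lemma 6 conditionally at time $\tau$ yields

$$\mathcal L_T\le C\tau-c\mathcal E_\tau+C(1+\log T)+C\sqrt r(1+\mathcal E_\tau)+\frac{C(\tau+\mathcal E_\tau)}{M^2\sqrt r}.$$

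Take $r$ small and then $M$ large. The coefficient of $\mathcal E_\tau$ becomes negative, and the remaining terms have order $\sqrt T$. □

The next theorem shows that knowledge of $B_2$ is needed. Its interaction condition says that the equilibrium input of player 2 responds, at some lag, to an input of player 1.

**Theorem 2 (unknown opponent input matrix).** *Let $\theta_0$ be regular. Suppose that $A$ is invertible and that $LA_{\rm cl}^jB_1\ne0$ for some $j\ge0$. Then for every $r>0$,*

$$\liminf_{T\to\infty}\mathcal R_T(\Theta_{A,B_2}(r))/T>0 .$$

*Proof.* Take $Z=-L/2$. Then $P_Z=\sum_{j\ge0}(LA_{\rm cl}^j)^\top R_vLA_{\rm cl}^j$, so $B_1^\top P_ZB_1\ne0$. The matrix $A_{\rm cl}$ is invertible because $A$ is. Hence $\Lambda_1:=H_{11}^{-1}B_1^\top P_ZA_{\rm cl}\ne0$.

Since $PA_{\rm cl}$ is invertible, we can choose $\dot B_2$ such that

$$\dot B_2^\top PA_{\rm cl}=H_{21}\Lambda_1-B_2^\top P_ZA_{\rm cl}-R_vZ.$$

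In Lemma 7 this gives $\Lambda=[\Lambda_1;0]$, and $h(\Lambda)>0$ because $H_{11}\succ0$. □

In particular, when all three matrices are unknown, as in [2], hiding the opponent rules out sublinear regret near every such game. When $B_2$ is known and the opponent's input is expensive, no nominal model is needed.

**Theorem 3 (arbitrary compact classes).** *Fix $B_2$ and $\bar R_v\succ0$, and let $R_v=\gamma^2\bar R_v$. Let $\Theta$ consist of the models whose pair $(A,B_1)$ lies in a given compact set of stabilizable pairs. There is $\gamma_0$ such that, for $\gamma\ge\gamma_0$, every model in $\Theta$ is regular with negative definite concealment form, and*

$$\mathcal R_T(\Theta)=O(\sqrt T).$$

*If all models in $\Theta$ have the same $B_1$, then $\mathcal R_T(\Theta)=O(\log T)$.*

The proof is in Appendix B.

Theorem 3 also shows that the case left open by Theorem 1 is exceptional. Fix a stabilizable system and an interval $(\gamma_1,\infty)$ on which it is regular. The determinant of $q$ is analytic in $\gamma$ and nonzero for large $\gamma$. Thus $q$ is singular only at isolated values of $\gamma$, and Theorem 1 applies at all the others.

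Finally, both players can learn without seeing each other. The concealment form for player 2 is $\tilde q(Z)=-h(G'[B_1Z]-[Z;0])$.

**Corollary 1.** *Suppose that $q$ and $\tilde q$ are negative definite, $r$ is small, and $\theta\in\Theta_A(r)$. Let player 1 run Algorithm 1 with $\widehat B_1=B_1$. Let player 2 run the same algorithm with the indices exchanged and $H$ replaced by $-H$. Then*

$$\mathbb E\sum_{t<T}\big(\|u_t+K^\theta x_t\|^2+\|v_t+L^\theta x_t\|^2\big)=O(\log T).$$

*Proof.* Besides definiteness of the concealment form, Lemmas 2, 3, and 6 use only smoothness, stability of $A_{\rm cl}$, and the signs of the diagonal blocks of $H$. They therefore apply to both players. This gives $\pm\mathcal L_T+c\mathcal E_T\le C(1+\log T)$. Add the two inequalities. □

## V. Examples

The first example shows that every regular scalar game lies on the learnable side of the threshold. The second crosses the threshold with two states.

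**Scalar games.** Let $n=m_1=m_2=1$, and put

$$g_1=B_1^2/R_u,\qquad g=g_1-B_2^2/R_v,\qquad \alpha=2A_{\rm cl}^2/(1-A_{\rm cl}^2).$$

Then $1+gP>0$, and (6) gives

$$q(Z)=\frac{\Sigma Z^2}{1+gP}\Big[B_2^2\,\alpha P\,(g\alpha P-2)-R_v(1+g_1P)\Big].$$

By (3), $P=Q+(1+gP)PA_{\rm cl}^2$, so $g\alpha P<2$. Hence $q$ is negative definite.

**A two-state game.** Let $R_u=1$, $R_v=2$, and

$$A=\begin{bmatrix}1/4&0\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad B_2=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=\begin{bmatrix}7/8&0\\0&1\end{bmatrix},\quad \Sigma_w=\begin{bmatrix}3/4&0\\0&\omega\end{bmatrix}.$$

Then $P=I$, $H=\operatorname{diag}(2,-1)$, $A_{\rm cl}=\operatorname{diag}(1/2,0)$, and $\Sigma=\operatorname{diag}(1,\omega)$. Equation (4) gives

$$K'[\Delta]=\tfrac12\big(\tfrac14\Delta_{12}+\Delta_{21},\ \Delta_{22}\big),\qquad L'[\Delta]=-\big(\tfrac53\Delta_{11},\ \Delta_{12}\big).$$

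Consequently,

$$q(z_1,z_2)=-\tfrac{64}{9}z_1^2+\big(\tfrac1{32}-4\omega\big)z_2^2 .$$

For $\omega<1/128$, the regret is linear on every neighborhood. Player 1 could use the entry $A_{12}$ to control the first state, but player 2 hides its sign cheaply because the second state carries little noise.

For $\omega>1/128$, the regret is logarithmic on small neighborhoods, and (7) gives

$$\kappa=\frac\omega2+\frac{3/4+64\omega^2}{128\omega-1}.$$

This constant diverges as $\omega$ decreases to the threshold.

## VI. Concluding Remarks

We showed that the value of an LQ game can be secured even when its dynamics cannot be identified. Near a regular model with known $B_2$, the deciding question is whether the opponent profits from concealment. The form (6) answers this question, and (7) gives the exact price of learning $A$ when concealment does not pay.

The threshold and the exact constant are local results, and our global guarantee requires a sufficiently expensive opponent input. We leave open the case of a singular negative semidefinite $q$, and the optimal rates on large model classes at every attenuation level.

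## Appendix

### A. Proof of Lemma 4

We omit the superscript $\theta$. Part (i) follows from $\chi_{t+1}=A_{\rm cl}\chi_t+Be_t$ and Schur stability. Completing the square gives

$$c_t+\|x_{t+1}-w_t\|_P^2=\|x_t\|_P^2+\|e_t\|_H^2 .$$

Taking expectations and summing proves (ii).

For (iii), set $P_0=0$, and let $P_{j+1}$ be the right side of (2) evaluated at $P_j$. For a terminal weight between $0$ and $P$, the one-step game is strictly convex in $u$ and strictly concave in $v$. Its value is monotone in the terminal weight. By induction, $Q\preceq P_j\preceq P$ for $j\ge1$, and $\|x\|^2_{P_j}$ is the value of the noise-free $j$-step game. In the noisy game, the corresponding feedback guarantees player 2 an expected cost of at least

$$\|x\|_{P_j}^2+\sum_{i<j}\operatorname{tr}(P_i\Sigma_w).$$

We next bound $P_j$ from below. In the noise-free game, let $x_t^*=A_{\rm cl}^tx$, and let player 2 apply the fixed inputs $-Lx_t^*$. For arbitrary inputs of player 1, put $\tilde u_t=u_t+Kx_t^*$ and $\tilde x_t=x_t-x_t^*$. Then $\tilde x_0=0$ and $\tilde x_{t+1}=A\tilde x_t+B_1\tilde u_t$. By (3),

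$$Qx_t^*=Px_t^*-A^\top Px_{t+1}^*,\qquad R_uKx_t^*=B_1^\top Px_{t+1}^*.$$

The terms of the cost that are linear in $(\tilde x,\tilde u)$ therefore telescope, and

$$\sum_{t<j}c_t=\|x\|_P^2-\|x_j^*\|_P^2-2x_j^{*\top}P\tilde x_j+\sum_{t<j}\big(\|\tilde x_t\|_Q^2+\|\tilde u_t\|_{R_u}^2\big).$$

The last sum is at least $c\|\tilde x_j\|^2$, so the cost is at least $\|x\|_P^2-C\|x_j^*\|^2$. Hence $0\preceq P-P_j\preceq C\lambda^{2j}I$. This also proves that $P$ is unique.

Let player 2 use the finite-horizon feedback for the last $T-N$ steps. Combining its guarantee with (ii) at time $N$ gives

$$\mathrm{Reg}(T)\ge\mathcal L_N-C\lambda^T\,\mathbb E\|x_N\|^2-C.$$

By (i), $\mathbb E\|x_N\|^2\le C(1+\mathcal E_N)$, which proves (iii). □

### B. Proof of Theorem 3

We reduce the theorem to a bound on the deviations of player 1, and prove that bound for an episodic strategy with a fallback controller. Constants are uniform over $\Theta$ and over all large $\gamma$.

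*Step 1: reduction.* Put $\varepsilon=\gamma^{-2}$. For a model in $\Theta$, the GARE can be written as $P=Q+A^\top PA_{\rm cl}$ with

$$A_{\rm cl}=\big(I+(B_1R_u^{-1}B_1^\top-\varepsilon B_2\bar R_v^{-1}B_2^\top)P\big)^{-1}A.$$

At $\varepsilon=0$ this is the LQR equation, which has a stabilizing solution $P\succeq Q$. By the implicit function theorem and compactness, this solution extends smoothly to a neighborhood of $\Theta\times\{0\}$. All models are therefore regular for small $\varepsilon>0$.

We have $K=R_u^{-1}B_1^\top PA_{\rm cl}$ and $L=-\varepsilon\bar R_v^{-1}B_2^\top PA_{\rm cl}$. Thus $K'=O(1)$ and $L'=O(\varepsilon)$, and

$$q(Z)=-\gamma^2\operatorname{tr}(Z^\top\bar R_vZ\Sigma)+O(\|Z\|^2).$$

This is negative definite for large $\gamma$. Moreover, $K^\theta$ is $C$-Lipschitz and $L^\theta$ is $C\varepsilon$-Lipschitz on $\Theta$. For small $\varepsilon$, it follows that

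$$\|K^\theta-K^{\theta'}\|\le C\big\|(F^\theta,B_1^\theta)-(F^{\theta'},B_1^{\theta'})\big\|. \tag{19}$$

Finally, $\|e_t\|^2_{H^\theta}\le C\|e_t\|^2-c\gamma^2\|e_t^v\|^2$. By Lemma 4(ii), it suffices to find a strategy with

$$\mathbb E\sum_{t<T}\|e_t^u\|^2\le C\phi(T)+C\,\mathbb E\sum_{t<T}\|e_t^v\|^2, \tag{20}$$

where $\phi(T)=\sqrt T$ in general and $\phi(T)=1+\log T$ when $B_1$ is known.

*Step 2: a fallback controller.* Player 1 will apply state feedback plus $\nu\eta_t$, where $0\le\nu\le1$ and the $\eta_t\sim\mathcal N(0,I)$ are independent. In (11), the total disturbance is then

$$\zeta_t=B_2e_t^v+w_t+\nu B_1^\theta\eta_t.$$

By compactness, there are finitely many gains $K_i$ and an integer $\ell$ with the following property. For small $\varepsilon$, every model has an index $i$ with $\|(F^\theta-B_1^\theta K_i)^\ell\|\le1/4$. Let $M\ge1$ bound these norms over all models and indices.

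The fallback uses one gain for a block of $\ell$ steps. It keeps the gain if the state norm has at least halved. Otherwise it moves cyclically to the next gain.

Let $j$ be the number of moves needed to reach a fixed good index, and put $\Phi=(2M)^j\|x\|$. Over each block,

$$\Phi_+\le\Phi/2+C\sum\|\zeta_t\|.$$

This is immediate if the gain is kept or if $j\ge1$. If a move occurs at $j=0$, then $\|x\|/2<\|x_+\|\le\|x\|/4+C\sum\|\zeta_t\|$, which forces $\|x_+\|\le2C\sum\|\zeta_t\|$. The fallback started at time $t_0$ therefore satisfies

$$\|x_t\|\le C\lambda^{t-t_0}\|x_{t_0}\|+C\sum_{t_0\le i<t}\lambda^{t-i}\|\zeta_i\|. \tag{21}$$

There is also $\rho>0$ such that (21) holds for every fixed gain within distance $\rho$ of $K^\theta$. We call such a gain *accurate*.

*Step 3: the strategy.* Episode $k$ has length $\tau=\tau_k=2^k\tau_0$, with $\tau_0$ even. Take $\nu=\tau^{-1/4}$, or $\nu=0$ if $B_1$ is known. Apply

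$$u_t=-\widehat K_kx_t+\nu\eta_t,$$

where $\widehat K_0$ is the gain of any model in $\Theta$. As soon as the sum of $\|x_t\|^2$ over the episode, including the current state, exceeds $M'\tau$, replace $\widehat K_k$ by the fallback for the rest of the episode.

Let $\mathcal I$ be the second half of the episode. At its end, update as follows.

1. If $B_1$ is unknown, let $\widehat B_1$ be the projection of $(\nu|\mathcal I|)^{-1}\sum_{\mathcal I}x_{t+1}\eta_t^\top$ onto a ball containing all candidates. Otherwise let $\widehat B_1=B_1$.
2. Let $\widehat F$ be the least squares coefficient of $x_{t+1}-\widehat B_1u_t$ on $x_t$ over $\mathcal I$.
3. Let $\widehat K_{k+1}=K^{\theta'}$, where $\theta'\in\Theta$ has $(F^{\theta'},B_1^{\theta'})$ nearest to $(\widehat F,\widehat B_1)$.

*Step 4: the state within an episode.* Let $y$ be the initial state of the episode. With sums over the episode, put

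$$\mathsf D=\sum\|e_t^v\|^2,\qquad \mathsf W=\sum\big(\|w_t\|^2+\|\eta_t\|^2\big),\qquad \mathsf W_+=\max\{\mathsf W-2\mathbb E\mathsf W,0\}.$$

Since $\mathsf W$ has mean and variance of order $\tau$, we have $\mathbb E\mathsf W_+\le C$ and $\mathbb P(\mathsf W_+>0)\le C/\tau$. Define

$$a_k=\mathbb E\|y\|^2,\qquad d_k=\mathbb E\mathsf D,\qquad f_k=\tau_k\,\mathbb E\|\widehat K_k-K^\theta\|^2,\qquad \phi_k=1+\nu^2\tau_k.$$

Before the switch to the fallback, the state energy is at most $M'\tau$. Unless the switch is immediate, the next state has squared norm at most $C(\tau+\mathsf D+\mathsf W_+)$. After the switch, (21) applies. Hence

$$\sum_{\rm episode}\|x_t\|^2\le C(\tau+\|y\|^2+\mathsf D+\mathsf W_+),\qquad \sum_{\mathcal I}\big(\|x_t\|^2+\|x_{t+1}\|^2\big)\le C(\tau+\lambda^\tau\|y\|^2+\mathsf D+\mathsf W_+). \tag{22}$$

If $\widehat K_k$ is accurate, then (21) holds both before and after the switch. It therefore holds over the whole episode, with constants independent of $M'$. The state energy is then at most $C_1(\|y\|^2+\mathsf D+\mathsf W)$.

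Choose $M'=C_1(1+2\mathbb E\mathsf W/\tau)$, which does not depend on $\tau$. A switch with an accurate gain requires $\|y\|^2+\mathsf D>\tau$ or $\mathsf W_+>0$. The gain is inaccurate with probability at most $Cf_k/\tau$. Thus

$$\tau\,\mathbb P(\text{switch})\le C(1+f_k+a_k+d_k).$$

All gains are bounded, so the first inequality in (22) gives

$$\mathbb E\sum_{\rm episode}\|e_t^u\|^2\le C(\phi_k+f_k+a_k+d_k). \tag{23}$$

For the final state, use (21) when the gain is accurate and the second inequality in (22) otherwise. This gives

$$a_{k+1}\le C(1+f_k+d_k+\lambda^{\tau}a_k). \tag{24}$$

*Step 5: estimation.* Put $\mathcal V=\tau+d_k+\lambda^\tau a_k$ and $b=\|\widehat B_1-B_1^\theta\|\le C$. If $B_1$ is unknown, the matrices $x_{t+1}\eta_t^\top-\nu B_1^\theta$ are martingale differences. By (22),

$$\mathbb Eb^2\le C\mathcal V/(\nu\tau)^2.$$

Write $x_t=m_t+w_{t-1}$, with $m_t$ measurable with respect to $\mathcal F_{t-1}$. Then

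$$\sum_{\mathcal I}x_tx_t^\top\succeq\sum_{\mathcal I}\big(w_{t-1}w_{t-1}^\top+m_tw_{t-1}^\top+w_{t-1}m_t^\top\big).$$

The right side has mean $|\mathcal I|\Sigma_w$ and variance at most $C\mathcal V$. By Chebyshev's inequality, the left side is at least $c\tau I$ outside an event of probability $C\mathcal V/\tau^2$. When this bound holds, (11) gives

$$\|\widehat F-F^\theta\|^2\le\frac C{\tau^2}\Big\|\sum_{\mathcal I}w_tx_t^\top\Big\|^2+\frac{C\mathsf D}{\tau}+\frac{Cb^2}{\tau}\sum_{\mathcal I}\|u_t\|^2 .$$

The first sum has second moment at most $C\mathcal V$. The last sum obeys the second bound in (22). Using (19), and boundedness of the gains on the exceptional event, we obtain

$$f_{k+1}\le C(\phi_k+d_k+\lambda^{\tau}a_k). \tag{25}$$

*Step 6: summation.* Complete the episode containing time $T$ by setting $e_t^v=0$ for $t\ge T$. The constants in (24) and (25) do not depend on $\tau_0$. Sum both inequalities over $k$, and fix $\tau_0$ large enough to absorb the terms $\lambda^{\tau_k}a_k$. Since $a_0=0$ and $f_0\le C\tau_0$, this gives

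$$\sum_k(a_k+f_k)\le C\sum_k(\phi_k+d_k).$$

Finally, $\sum_k\phi_k=O(\phi(T))$. Summing (23) proves (20), and hence the theorem. □
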